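\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}

\title{The Penalty Needed to Stabilize Learning\\ in Queueing Systems with Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the queueing game of Baudin, Scarsini, and Venel, in which $I$ players choose when to send their jobs to a server with $L\ge I$ slots per period. A late job returns in the next period and costs its owner a penalty $C_k$, where $k$ is the number of jobs in the system. These authors proved that multi-level exponential weights keep $k$ bounded if $I<L$ and $C_k>4Lk$, and conjectured that no constant penalty suffices. We show that $C_k\ge k+L$ suffices, also in the critical case $I=L$. Conversely, every nondecreasing penalty with $\limsup C_k/k<1/2$ lets the number of jobs diverge with positive probability, which proves the conjecture. When $I=L$ the same holds with $1-1/L$ in place of $1/2$, so $1$ is the least slope that works for all systems. We also find the exact slope at which arbitrary no-regret play has sublinear backlog, and show that a constant penalty does stabilize multi-level gradient descent.
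\end{abstract}

\section{Introduction}

Customers who choose how to use a queue ignore the delays that they impose on each other. Since \citet{Naor:1969}, a standard remedy has been to charge them, and a standard question is how large the charge must be. The question also arises when customers choose their arrival times, as in \citet{GH:1983}. If there is a deadline, each customer would like to arrive just before it, and the server may sit idle at first and be overloaded later.

When such a game is repeated and unserved jobs come back, wasted capacity accumulates. \citet{GT:2020,GT:2021} began the study of stability in queues with this kind of spillover and with selfish users who learn. \citet{BSV:2023} brought the question to a model with deadlines. In each period, each of $I$ players receives a job and picks one of $L$ times at which to submit all her jobs. She pays for submitting early, and she pays a penalty $C_k$ for each late job, where $k$ is the total number of jobs.

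Their main result (Theorem~15) concerns players who use a multi-level exponential weight algorithm (MLEWA). It states that the number of jobs is almost surely bounded if
\[
I<L\qquad\text{and}\qquad C_k>4Lk\quad\text{for all }k.
\]
They ask about lower penalties and about other no-regret algorithms. They also conjecture that a constant penalty, however large, fails to stabilize learning players, although it does stabilize players who reach a myopic equilibrium in each period.

\subsection{Our contribution}

Our main result, Theorem~\ref{thm:stable}, is that MLEWA is stable if
\[
I\le L\qquad\text{and}\qquad C_k\ge k+L\quad\text{for all large }k.
\]
The slope of the penalty thus falls from $4L$ to $1$, and the critical case is covered. When $I<L$, the number of jobs eventually stays below a deterministic constant. The theorem requires players to follow the algorithm only when they hold at least two jobs. In this generality it is sharp up to an additive constant for every $I$ and $L$: it fails if $C_k\le k-I$.

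Theorem~\ref{thm:unstable} gives a converse for players who follow MLEWA at all times. If the penalty is nondecreasing and $\limsup C_k/k<1/2$, then the number of jobs diverges with positive probability. This proves the conjecture, and shows that linear growth of the penalty is necessary. When $I=L$, divergence occurs as soon as $\limsup C_k/k<1-1/L$. Hence no slope below $1$ works for all systems. For a fixed system in which everybody always follows MLEWA, we do not determine the critical slope exactly. It lies in $[1/2,1]$, and in $[1-1/L,1]$ if $I=L$.

We then ask which conclusions depend on the algorithm. With $C_k=\gamma k$, all no-regret play has sublinear backlog if $\gamma>1$, and some no-regret play has linear backlog if $\gamma<1$. Here regret is measured relative to the range of the costs. On the other hand, if exponential weights are replaced by projected gradient steps, a constant penalty bounds the number of jobs along every path.

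\subsection{Related literature}

The choice of arrival times is surveyed by \citet{HR:2021}. The one-shot game used here is a variant of the discrete version, due to \citet{RST:2018}, of the bottleneck model of \citet{Vickrey:1969}.

Most work on learning with spillover concerns the choice of a server, and asks how much extra capacity ensures stability. \citet{GT:2020} showed that a factor of two suffices when older packets have priority. \citet{SBP:2021} designed a cooperative algorithm, and \citet{FHL:2022} treated networks. \citet{Abel:2025} added small buffers, for which \citet{PT:2026} found the exact factor. These results do not address deadlines or penalties. To our knowledge, the theorem of \citet{BSV:2023} is the best previous result on learning in the present model.

Our stability proof uses two ideas of \citet{BSV:2023}: the earliest action is dominant for a player with many jobs, and the resulting preference is passed from one level of the algorithm to the next. We sharpen the domination estimate and replace their reinforced random walk by a Borel--Cantelli argument. In a fixed game, exponential weights eliminate dominated actions at an exponential rate, and projection methods do so in finite time \citep[see][]{MS:2016,CHM:2016,BM:2023}. \citet{DGR:2024} show that exponential weights play a strict equilibrium forever with positive probability. Lemma~\ref{lem:lock} adapts this last idea to a changing state. For unbounded penalties we must also control the players with few jobs, who need not have a dominant action.

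\subsection{Outline}

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:oneshot} compares actions within a period. Section~\ref{sec:learning} states and proves the results on MLEWA. Section~\ref{sec:other} treats other learning rules.

\section{The model}\label{sec:model}

There are $I$ players, and each period $t=0,1,\dots$ consists of the slots $A=\{0,\dots,L-1\}$. As in \citet{BSV:2023}, we assume $3\le I\le L$. Player $i$ starts period $t$ with $k_t^i$ jobs, where $k_0^i=1$, and we write $k_t=\sum_i k_t^i$. She chooses $a_t^i\in A$, and all her jobs join the queue at the start of slot $a_t^i$.

In each slot the server serves the first job in the queue, if there is one. Jobs are ordered by arrival time, and simultaneous arrivals are ordered uniformly at random. A job that is not served in the period is \emph{late}, and $k_{t+1}^i$ is one plus the number of late jobs of player $i$. In particular $k_{t+1}^i\le k_t^i+1$, and
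\begin{equation}\label{eq:drain}
k_{t+1}=k_t-(L-I)\quad\text{if some player with at least $L$ jobs plays $0$.}
\end{equation}

Let $s_t^i(b)$ be the expected number of jobs of player $i$ that are served in period $t$ if she plays $b$ and the others play their realized actions. The expectation is over the random order only. Given nonnegative penalties $(C_k)$, the cost of action $b$ is
\begin{equation}\label{eq:cost}
c_t^i(b)=k_t^i(L-b)+C_{k_t}\bigl(k_t^i-s_t^i(b)\bigr).
\end{equation}
The history $h_t$ lists the states $(k_u^i)_i$ for $u\le t$ and the actions played before period $t$. A strategy assigns a mixed action to each history, and players randomize independently.

\begin{definition}[Stability]
A strategy profile is \emph{stable} if $\sup_t k_t<\infty$ almost surely.
\end{definition}

Throughout the paper we set
\[
m=I-1,\qquad N=L(L+1).
\]
We use L\'evy's form of the Borel--Cantelli lemma \citep[Theorem~12.15]{Williams:1991}. It states that, for a filtration $(\mathcal F_t)$ and events $E_t\in\mathcal F_{t+1}$, almost surely finitely many $E_t$ occur if and only if $\sum_t\Prob[E_t\mid\mathcal F_t]<\infty$. Unless we say otherwise, $\mathcal F_t$ is generated by $h_t$.

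\section{The one-shot game}\label{sec:oneshot}

In the next two lemmas we fix a period, a player, and the actions of the others, and we drop the indices. The player holds $n$ of the $k$ jobs, the penalty is $C=C_k$, and the other players send $v$ jobs at time $0$.

\subsection{Domination by the first action}

\begin{lemma}[Comparison with action $0$]\label{lem:first}
Let $b\ge1$ and $D=c(b)-c(0)$. Then $D\ge-nL$. Moreover, for $g,\varepsilon>0$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $n\ge N$ and $C\ge k+L$, then $D\ge1$;
\item if $n\ge L$, $n+v\le N$, and $C\ge(L+1)(N+g)$, then $D\ge g$;
\item if $n\ge 2L(1+\varepsilon)/\varepsilon$ and $C\ge(1+\varepsilon)k$, then $D\ge\varepsilon n/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:cost}, $D=C(s(0)-s(b))-nb$. Since $s(0)\ge\min\{n,(L-v)^+\}\ge s(b)$, we have $D\ge-nL$.

In all three cases $n\ge L$, so $s(0)=Ln/(n+v)$. If $v>L$, then $s(b)=0$. If $v\le L$, put $u=\max\{b,v\}$. Under action $b$ the player gets none of the first $u$ slots, so
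\[
s(0)-s(b)\ge\frac{Ln}{n+u}-(L-u)=u\Bigl(1-\frac{L}{n+u}\Bigr)\ge b\Bigl(1-\frac{L}{n+1}\Bigr).
\]
Therefore $D\ge\min\{bD_1,D_2\}$, where
\[
D_1=C\Bigl(1-\frac{L}{n+1}\Bigr)-n,\qquad D_2=n\Bigl(\frac{LC}{n+v}-b\Bigr).
\]

(a) The other players hold at least two jobs, so $C\ge n+L+2$. Hence
\[
D_1\ge\frac{(n+L+2)(n+1-L)}{n+1}-n=2-\frac{N}{n+1}\ge1 .
\]
Since $C\ge k\ge n+v$, we also have $D_2\ge n(L-b)\ge1$.

(b) Here $D_1\ge C/(L+1)-N\ge g$. Also $LC/(n+v)\ge C/(L+1)\ge N+g$, so $D_2\ge g$.

(c) Here $D_1\ge\varepsilon n-(1+\varepsilon)L\ge\varepsilon n/2$ and $D_2\ge n((1+\varepsilon)L-b)\ge\varepsilon n$.
\end{proof}

\subsection{Domination by the last action}

\begin{lemma}[Comparison with action $L-1$]\label{lem:last}
We have $c(0)-c(L-1)\ge(L-1)n-LC$. If $n\ge C$ and $b\le L-2$, then
\[
c(b)-c(L-1)\ge
\begin{cases}
n-C&\text{if }s(L-1)=1,\\
n-2C&\text{in all cases.}
\end{cases}
\]
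\end{lemma}

\begin{proof}
Since $s(b)\le L-b$, equation \eqref{eq:cost} gives
\[
c(b)-c(L-1)\ge(L-1-b)(n-C)-C\bigl(1-s(L-1)\bigr).
\]
All three bounds follow.
\end{proof}

Two action profiles will be used repeatedly. Suppose that player $1$ plays $L-1$ and that each of the other $m$ players holds one job. The period is \emph{open} if these $m$ players all play $0$, and \emph{closed} if they all play $L-m$. In both cases their jobs are served, because $2\le m\le L-1$. In an open period player $1$ gets the last slot, and the state does not change. In a closed period she gets no slot, and her number of jobs increases by one.

\section{Learning players}\label{sec:learning}

\paragraph{Multi-level exponential weights.}
We recall the algorithm of \citet{BSV:2023}, writing it with normalized weights. Fix $\eta>0$. The \emph{level} of a player is her number of jobs. For each level $n$ that she has reached, player $i$ stores a distribution $x_{t,n}^i$ on $A$, and $x_{0,1}^i$ is uniform. In period $t$, with $n=k_t^i$, she draws her action from $x_t^i:=x_{t,n}^i$ and then sets
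\begin{equation}\label{eq:update}
x_{t+1,n}^i(b)\ \propto\ x_{t,n}^i(b)\exp\bigl(-\eta c_t^i(b)\bigr).
\end{equation}
The other stored distributions do not change. If she reaches level $n+1$ for the first time in period $t+1$, she initializes it by $x_{t+1,n+1}^i=x_{t+1,n}^i$. All these distributions have full support. Hence, if everybody uses MLEWA, every feasible finite history has positive probability.

\begin{definition}
A player \emph{uses MLEWA when backlogged} if she maintains the distributions above and draws her action from $x_t^i$ whenever $k_t^i\ge2$. When she has one job, her play is arbitrary.
\end{definition}

MLEWA itself is a special case. Our main results hold for every $\eta>0$ and all $3\le I\le L$.

\begin{theorem}[Stability with slope one]\label{thm:stable}
Consider the profiles in which every player uses MLEWA when backlogged.
\begin{enumerate}[label=\textup{(\roman*)}]
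\item If $C_k\ge k+L$ for all $k\ge K$, where $K$ is a positive integer, then all these profiles are stable. If also $I<L$, then $\limsup_t k_t\le I\max\{K,N\}$ almost surely.
\item If $C_k\le k-I$ for all large $k$, then one of these profiles is not stable.
\end{enumerate}
\end{theorem}

\begin{theorem}[Instability of MLEWA]\label{thm:unstable}
Suppose that every player uses MLEWA.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $(C_k)$ is bounded, then with positive probability $k_t=I+(I-1)t$ for all $t$.
\item If $C_k\to\infty$ and $\limsup_k C_k/k<1/2$, then $k_t\to\infty$ with positive probability.
\item If $I=L$, $C_k\to\infty$, and $\limsup_k C_k/k<1-1/L$, then $k_t\to\infty$ with positive probability.
\end{enumerate}
\end{theorem}

A nondecreasing penalty is either bounded or tends to infinity, so Theorem~\ref{thm:unstable} gives the statements in the introduction. Part (i) is the conjecture of \citet{BSV:2023}.

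We first show that the odds of a dominated action are summable over all levels and all periods. This yields stability. It also lets us exclude dominated actions forever with positive probability, which is the first step towards instability.

\subsection{Dominated actions are rarely played}

The next lemma is a statement about individual paths.

\begin{lemma}[Summable odds]\label{lem:odds}
Fix a player $i$, actions $b$ and $\beta$, and a history $h_{t_0}$ in which $i$ has reached level $n_0$. There is a finite $B$, depending only on these data, with the following property. Along any continuation of $h_{t_0}$, and for any $T\ge t_0$, if $c_t^i(b)-c_t^i(\beta)\ge1$ whenever $t_0\le t<T$ and $k_t^i\ge n_0$, then
\[
\sum_{t=t_0}^{T}\ind_{\{k_t^i\ge n_0\}}\frac{x_t^i(b)}{x_t^i(\beta)}\le B .
\]
\end{lemma}

\begin{proof}
Let $\theta=e^{-\eta}$, let $\bar n\ge n_0$ be the highest level of $i$ in $h_{t_0}$, and let
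\[
\rho=\max_{n\le\bar n}x_{t_0,n}^i(b)/x_{t_0,n}^i(\beta).
\]
By \eqref{eq:update}, each visit to a level $n\ge n_0$ during $[t_0,T)$ multiplies the ratio stored there by at most $\theta$. A level $n>\bar n$ is copied from level $n-1$ just after such a visit. By induction, its initial ratio is at most $\rho\theta^{n-\bar n}$. Summing over the visits to each level, and then over levels, we may take
\[
B=\frac{\rho}{1-\theta}\Bigl(\bar n+\frac{\theta}{1-\theta}\Bigr).\qedhere
\]
\end{proof}

Suppose that each player $i$ is given a level $n^i$, a set $F^i\subset A$ of forbidden actions, and an action $\beta^i\notin F^i$. A \emph{violation} occurs in period $t$ if $k_t^i\ge n^i$ and $a_t^i\in F^i$ for some $i$. The following consequence of Lemma~\ref{lem:odds} is proved in Appendix~\ref{app:lock}.

\begin{lemma}[Lock-in]\label{lem:lock}
Let everybody use MLEWA, and let $h_{t_0}$ be a feasible history in which each player $i$ has reached level $n^i$. Assume that, on every continuation with no violation in periods $t_0,\dots,t$,
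\[
c_t^i(b)-c_t^i(\beta^i)\ge1\qquad\text{for all $i$ with $k_t^i\ge n^i$ and all $b\in F^i$.}
\]
Then, with positive probability, $h_{t_0}$ occurs and there is no violation in any period $t\ge t_0$.
\end{lemma}

\subsection{Stability}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
(i) Let $n_0=\max\{K,N\}$. By Lemma~\ref{lem:first}(a), $c_t^i(b)-c_t^i(0)\ge1$ for all $b\ge1$ whenever $k_t^i\ge n_0$. On a path where $i$ reaches level $n_0$, apply Lemma~\ref{lem:odds} from the first time that she does, with $\beta=0$. Summing over $b\ge1$, we find that on every path
\[
\sum_t\ind_{\{k_t^i\ge n_0\}}\bigl(1-x_t^i(0)\bigr)<\infty .
\]
By Borel--Cantelli, there is almost surely a period $T$ from which every player with at least $n_0$ jobs plays $0$.

Let $t\ge T$. If some player has at least $n_0$ jobs, then $k_{t+1}=k_t-(L-I)$ by \eqref{eq:drain}. Otherwise $k_{t+1}\le In_0$. Thus $k_t\le\max\{k_T,In_0\}$ for all $t\ge T$. If $I<L$, then $k_t$ strictly decreases until it is at most $In_0$, and it never exceeds this value again.

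(ii) Player $1$ uses MLEWA. When they hold one job, the other players follow a fixed calendar made of blocks $n=1,2,\dots$. In block $n$ they play $0$ for $2n$ periods and then $L-m$ once.

Consider the path on which player $1$ always plays $L-1$. Block $n$ then consists of $2n$ open periods and one closed period, and player $1$ holds $n$ jobs throughout it. So $k_t\to\infty$. Since her level never decreases, for $b\le L-2$ we have
\[
\frac{x_t^1(b)}{x_t^1(L-1)}=\exp\Bigl(-\eta\sum_{u<t}\bigl(c_u^1(b)-c_u^1(L-1)\bigr)\Bigr).
\]
For large $n$, the penalty in block $n$ is $C_{n+m}\le n-1$. By Lemma~\ref{lem:last}, each open period then adds at least $1$ to the sum, and the closed period adds at least $-n$. The sum is therefore at least $n-O(1)$ throughout block $n$. Since $\sum_n(2n+1)e^{-\eta n}<\infty$, the probability $\prod_t x_t^1(L-1)$ of this path is positive.
\end{proof}

\subsection{Instability with bounded penalties}

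\begin{proof}[Proof of Theorem~\ref{thm:unstable}\textup{(i)}]
If everybody plays $L-1$, exactly one job is served. No player's level decreases, and the total increases by $I-1$. Choose a history $h_{t_0}$ in which everybody plays $L-1$ and the players are served in turn, long enough that each ends with at least $2\sup_kC_k+1$ jobs.

For every $i$, take $n^i=1$, $\beta^i=L-1$, and $F^i=A\setminus\{L-1\}$. As long as there is no violation, levels do not decrease, so Lemma~\ref{lem:last} verifies the hypothesis of Lemma~\ref{lem:lock}. Hence, with positive probability, everybody plays $L-1$ in every period.
\end{proof}

\begin{remark}
Divergence need not be almost sure. Let the penalty be a constant $C\ge(L+1)(N+1)$. Stop the history above as soon as everybody has at least $L$ jobs, so that $k_{t_0}\le I(L+1)\le N$. Take $n^i=L$, $\beta^i=0$, and $F^i=A\setminus\{0\}$. Without violations, $k_t$ stays at most $N$ by \eqref{eq:drain}. Lemmas~\ref{lem:first}(b) and~\ref{lem:lock} show that this has positive probability.
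\end{remark}

\subsection{Instability with growing penalties}

We prove parts (ii) and (iii) of Theorem~\ref{thm:unstable} together. We arrange that player $1$ holds almost all the jobs, so that playing early is too expensive for her. The other players, whom we call \emph{small}, keep a bounded number of jobs. We then show that they cannot leave the last slot to her forever. Let $z_t=k_t-k_t^1$ be the number of jobs of the small players.

By the assumptions on $(C_k)$, we can choose $K\ge N+2N^2$ such that, for all $k\ge K$,
\begin{equation}\label{eq:K}
C_k\ge32L^3N^3\qquad\text{and}\qquad
\begin{cases}
k-N-2C_k\ge1&\text{in case (ii),}\\
(L-1)(k-N)-LC_k\ge1&\text{in case (iii).}
\end{cases}
\end{equation}

\begin{claim}[One large player]\label{cl:G}
There are a period $t_0$ and an event $G$ of positive probability on which, for all $t\ge t_0$, we have $k_t\ge K$, $z_t\le N$, and $a_t^1\ne0$. In case \textup{(ii)} we also have $a_t^1=L-1$ for all $t\ge t_0$ on $G$.
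\end{claim}

\begin{proof}
We build $h_{t_0}$ in three phases, during which player $1$ always plays $L-1$. For $L-1$ periods the small players also play $L-1$, and the job of player $1$ is served. Each small player thus reaches level $L$. Next they play $0$, so that $z_{t+1}=(z_t-L)^++m$, until $z_t=m$. This phase ends because $m<L$. Finally, we append closed periods until $k_t\ge K$.

For each small player $j$, take $n^j=L$, $\beta^j=0$, and $F^j=A\setminus\{0\}$. For player $1$, take $n^1=1$ and $\beta^1=L-1$, with $F^1=A\setminus\{L-1\}$ in case (ii) and $F^1=\{0\}$ in case (iii).

Periods without a violation preserve the bound $z_t\le mL\le N$. Indeed, if a small player has at least $L$ jobs, then she plays $0$ and player $1$ does not. All $L$ slots go to small players, and $z_{t+1}=z_t-L+m<z_t$. Otherwise each small player has at most $L$ jobs in the next period.

The bound $k_t\ge K$ is also preserved. In case (ii), $k_t^1$ is nondecreasing and $z_t\ge m=z_{t_0}$. In case (iii), $k_t$ is nondecreasing because $I=L$.

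Now suppose that there is no violation in periods $t_0,\dots,t$. Since $a_t^1\ne0$ and $z_t\le N$, Lemma~\ref{lem:first}(b) applies with $g=1$ to each small player with at least $L$ jobs. Since $k_t^1\ge k_t-N$, Lemma~\ref{lem:last} and \eqref{eq:K} give $c_t^1(b)-c_t^1(L-1)\ge1$ for $b\in F^1$. Lemma~\ref{lem:lock} provides $G$.
\end{proof}

\begin{claim}[The last slot is eventually taken]\label{cl:slot}
Almost surely on $G$, there is no period from which $a_t^1=L-1$ and $k_t^1$ is constant.
\end{claim}

\begin{proof}
Consider a path in $G$ with such a period. On this path $k_t$ is bounded, and eventually player $1$ gets the last slot in every period.

Suppose that player $1$ and a small player both play $L-1$. Given the history and the actions, player $1$ then gets no slot with probability at least $1/k_t$. Apply Borel--Cantelli with $\mathcal F_t$ generated by $h_t$ and the actions of period $t$. Outside a null set, the small players play $L-1$ only finitely often on our path. Afterwards their jobs all precede the job served in the last slot, so they are all served. Hence each small player eventually holds exactly one job.

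From then on, a small player $j$ who plays $L-m$ is ahead of player $1$ and behind at most $m-1$ jobs. She is therefore on time, and $c_t^j(b)-c_t^j(L-m)\ge1$ for all $b<L-m$. By Lemma~\ref{lem:odds} and Borel--Cantelli, outside a null set the small players use such actions only finitely often.

Thus the $m$ jobs of the small players eventually all arrive in $\{L-m,\dots,L-2\}$. At most $m-1$ of them are served before the last slot, so one of them takes it. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}\textup{(ii)}]
On $G$, player $1$ plays $L-1$ from period $t_0$ on, so $k_t^1$ is nondecreasing from then on. By Claim~\ref{cl:slot}, it tends to infinity almost surely on $G$.
\end{proof}

In case (iii), player $1$ may use any action other than $0$. We show that, if the system stopped growing, she would learn to play $L-1$.

\begin{proof}[Proof of Theorem~\ref{thm:unstable}\textup{(iii)}]
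Since $I=L$, the sequence $k_t$ is nondecreasing. Consider a path in $G$ on which $k_t=k$ for all $t\ge t_1$, where $t_1\ge t_0$. We derive a contradiction outside a null set. Enlarge $t_1$ so that no player reaches a new level after $t_1$, and write $C=C_k$. We consider only periods $t\ge t_1$; in each of them exactly $L$ jobs are served. The $O(1)$ terms below may depend on the path.

Call period $t$ \emph{clear} if $z_t=m$, and \emph{contested} if $a_t^j\ge a_t^1$ for some small player $j$.

\medskip\noindent
\emph{Step 1: at most $T/(8L)+O(1)$ periods before $T$ are contested.}
Suppose that a small player $j$ with $n\le N$ jobs plays $b\ge a_t^1$. Had she played $0$, she would have shared the front of the queue with small players only, so
\[
s_t^j(0)\ge L/N=1/(L+1).
\]
If $b>a_t^1$, then $s_t^j(b)=0$, because $k_t^1\ge K-N\ge2N^2\ge L$. If $b=a_t^1$, the uniform order gives
\[
s_t^j(b)\le Ln/k_t^1\le1/(2L+2).
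\]
In either case $c_t^j(b)-c_t^j(0)\ge C/(2L+2)-NL$. In every period this difference is at least $-NL$, by Lemma~\ref{lem:first}.

Fix $(j,n,b)$, where $j$ reaches level $n$. Let $H_t$ count the periods $u\in[t_1,t)$ with $k_u^j=n$ and $a_u^j=b\ge a_u^1$. By \eqref{eq:update},
\[
x_{t,n}^j(b)\le\frac{x_{t,n}^j(b)}{x_{t,n}^j(0)}\le\exp\Bigl(-\eta\Bigl(\frac{CH_t}{2L+2}-NLt\Bigr)+O(1)\Bigr).
\]
The probability that some player draws, in period $t$, an action of probability less than $e^{-\eta t}$ is at most $ILe^{-\eta t}$. Almost surely this happens only finitely often. Hence
\[
\frac{CH_t}{2L+2}\le(NL+1)t+O(1)\qquad\text{whenever }H_{t+1}>H_t,
\]
and so $H_T\le(2L+2)(NL+1)T/C+O(1)$ for all $T$. There are at most $L^2N$ triples $(j,n,b)$. The number of contested periods before $T$ is thus at most $4L^2N^3T/C+O(1)$, and \eqref{eq:K} completes the step.

\medskip\noindent
\emph{Step 2: at least $7T/8-O(1)$ periods before $T$ are clear and uncontested.}
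Let $y_t$ be the number of jobs of player $1$ that are served. Since $L$ jobs are served and $m=L-1$,
\begin{equation}\label{eq:z}
z_{t+1}=z_t+y_t-1 .
\end{equation}
In an uncontested period, all jobs of the small players precede those of player $1$. If the period is clear, they take the first $L-1$ slots and $y_t=1$. If it is not clear, then $z_t\ge L$ and $y_t=0$. In a contested period, $z_t$ increases by at most $L-1$.

Sum \eqref{eq:z} and use the boundedness of $z_t$. Up to $O(1)$, the number of uncontested periods that are not clear is at most $L-1$ times the number of contested periods. By Step~1, the periods of these two kinds together number at most $T/8+O(1)$.

\medskip\noindent
\emph{Step 3: player $1$ learns to play $L-1$.}
She is at level $n^*=k-m$ exactly in the clear periods. By \eqref{eq:K}, $n^*-C\ge n^*/L$. In a clear uncontested period she would also have obtained the last slot by playing $L-1$, so $s_t^1(L-1)=1$.

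Let $b\le L-2$. By Lemma~\ref{lem:last}, $c_t^1(b)-c_t^1(L-1)$ is at least $n^*/L$ in a clear uncontested period, and at least $-n^*$ in a clear contested period. Steps~1 and~2 give
\[
\sum_{\substack{t_1\le t<T\\ t\text{ clear}}}\bigl(c_t^1(b)-c_t^1(L-1)\bigr)\ge\frac{n^*}{L}\cdot\frac{7T}{8}-n^*\frac{T}{8L}-O(1)=\frac{3n^*T}{4L}-O(1).
\]
Thus $1-x_{T,n^*}^1(L-1)$ decays exponentially in $T$. By Borel--Cantelli, player $1$ plays $L-1$ in all but finitely many clear periods.

When she does so in a clear period, $y_t\le1$, and the next period is clear by \eqref{eq:z}. There are infinitely many clear periods. So eventually every period is clear, $a_t^1=L-1$, and $k_t^1=n^*$. This contradicts Claim~\ref{cl:slot}.
\end{proof}

\section{Other learning rules}\label{sec:other}

\subsection{Arbitrary no-regret play}

Let $C_k=\gamma k$ with $\gamma\ge0$, and define
\[
\bar k_T=\max_{t\le T}k_t,\qquad
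R_T=\sum_i\Bigl(\max_{b\in A}\sum_{t<T}\bigl(c_t^i(a_t^i)-c_t^i(b)\bigr)\Bigr)^+ .
\]
As in \citet{GT:2020}, regret is computed along the realized sequence of states. Up to period $T$, the costs of two actions differ by at most $L(1+\gamma)\bar k_T$. Regret bounds for costs of unknown range are proportional to that range \citep{CMS:2007}. We therefore say that a play has \emph{no normalized regret} if $R_T=o(T\bar k_T)$.

\begin{theorem}[Threshold for sublinear backlog]\label{thm:regret}
Let $C_k=\gamma k$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\gamma>1$, there is $B=B(I,L,\gamma)$ such that $\bar k_T^2\le B(T+R_T)$ along every play and for all $T\ge1$. In particular, no normalized regret implies $k_T=o(T)$, and $R_T=O(\bar k_T\sqrt T)$ implies $k_T=O(\sqrt T)$.
\item If $\gamma<1$, there is a deterministic play with $R_T=O(\bar k_T)$ and $\lim_T k_T/T>0$.
\end{enumerate}
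\end{theorem}

\begin{proof}
(i) Let $\varepsilon=\gamma-1$ and $n_0=\lceil2L\gamma/\varepsilon\rceil$. By Lemma~\ref{lem:first}, $c_t^i(a_t^i)-c_t^i(0)$ is at least $-n_0L$ if $k_t^i<n_0$, and is nonnegative otherwise.

For each integer $r$ with $n_0\le r\le\bar k_T/I-1$, consider the first period $t<T$ with $k_{t+1}\ge(r+1)I$. Then $rI\le k_t<(r+1)I$, so these periods are distinct. In such a period some player holds at least $r$ jobs. By \eqref{eq:drain} she does not play $0$, and by Lemma~\ref{lem:first}(c) this costs her at least $\varepsilon r/2$. Comparing each player with the constant action $0$, we obtain
\[
R_T\ge\frac{\varepsilon}{2}\sum_{n_0\le r\le\bar k_T/I-1}r\;-\;In_0LT ,
\]
which gives the stated bound. The two consequences follow by solving the quadratic inequality for $\bar k_T$.

(ii) Choose an integer $\ell$ with $\ell(1-\gamma)>1$, and repeat a block of $\ell$ open periods followed by one closed period. Then $k_T/T\to1/(\ell+1)$. The jobs of players $2,\dots,I$ are always on time, so each of these players has regret at most $LT$.

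In block $n$, player $1$ holds $n$ jobs and the penalty is $C=\gamma(n+m)$. For large $n$, Lemma~\ref{lem:last} shows that, against any $b\le L-2$, she gains at least $n-C\ge0$ in each open period and loses at most $n$ in the closed one. Since $\ell(n-C)\ge n$ for large $n$, her regret is bounded. Hence $R_T=O(T)=O(\bar k_T)$.
\end{proof}

\subsection{Multi-level gradient descent}

The proof of Theorem~\ref{thm:unstable} uses the full support of exponential weights. We now show that its conclusion can fail for a no-regret rule that discards actions. Keep the multi-level scheme, but at the $\lambda$-th visit to level $n$ replace \eqref{eq:update} by
\[
x_{t+1,n}^i=\Pi\bigl(x_{t,n}^i-\eta\lambda^{-1/2}c_t^i\bigr),
\]
where $\Pi$ is the Euclidean projection onto the simplex.

\begin{theorem}[Stability with a constant penalty]\label{thm:gradient}
Suppose that every player uses this rule and that $C_k\ge(L+1)(N+2/\eta)$ for all $k\le N$. Then $k_t\le I(L+1)$ for all $t$. Moreover, for each player $i$,
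\[
\max_{\pi}\sum_{t<T}\bigl(\langle x_t^i,c_t^i\rangle-c_t^i(\pi(k_t^i))\bigr)=O(\sqrt T),
\]
where $\pi$ ranges over the maps from levels to actions.
\end{theorem}

\begin{proof}
Let $e_0$ be the point mass at $0$. We have $\Pi(w)=e_0$ whenever $w(0)\ge w(b)+1$ for all $b\ge1$.

Assume that $k_u\le I(L+1)\le N$ for all $u\le t$. By Lemma~\ref{lem:first}(b), in these periods a player with at least $L$ jobs has $c_u^i(b)-c_u^i(0)\ge2/\eta$ for all $b\ge1$. Her first visit to level $L$ therefore changes its distribution to $e_0$. Higher levels inherit $e_0$, and later updates at levels $n\ge L$ preserve it. So in period $t$ every player with more than $L$ jobs plays $0$. If there is such a player, then $k_{t+1}\le k_t$ by \eqref{eq:drain}. If there is none, then $k_{t+1}\le I(L+1)$. The first assertion follows by induction.

The costs are thus bounded, and each player visits at most $N$ levels. For bounded linear costs on the simplex, projected gradient descent with steps proportional to $\lambda^{-1/2}$ has regret $O(\sqrt T)$ over $T$ rounds \citep[Theorem~1]{Zinkevich:2003}. Summing this bound over the levels proves the second assertion.
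\end{proof}

\section{Conclusions}

A player with $n$ jobs pays $n$ to move one slot earlier, and a slot is worth one penalty. When a single player holds nearly all the jobs, this comparison puts the required penalty near $k$. Our results show that $k+L$ is enough for MLEWA and that its slope cannot be lowered uniformly over all systems. Two questions remain.

\paragraph{The exact slope for a given system.}
The example in Theorem~\ref{thm:stable}(ii) lets players with one job depart from MLEWA. When nobody departs from it, we do not know whether $C_k=\gamma k$ gives stability for $1/2\le\gamma\le1$ if $I<L$, or for $1-1/L\le\gamma\le1$ if $I=L$. The answer may depend on $\eta$.

\paragraph{The size of the transient.}
When $I<L$, Theorem~\ref{thm:stable} bounds $\limsup_t k_t$ by a constant, but it gives no tail bound for $\sup_t k_t$. Our argument would yield one given control of the bias against action $0$ that a player accumulates before she first holds many jobs.

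\appendix

\section{Proof of the lock-in lemma}\label{app:lock}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
Let $G_T$ be the event that $h_{t_0}$ occurs and that there is no violation in periods $t_0,\dots,T-1$. Set $f_t^i=\ind_{\{k_t^i\ge n^i\}}x_t^i(F^i)$, which is less than $1$. Given $h_t$, the probability of no violation in period $t$ is $\prod_i(1-f_t^i)$. Hence
\[
Y_T=\ind_{G_T}\prod_{t=t_0}^{T-1}\prod_i\frac1{1-f_t^i},\qquad T\ge t_0,
\]
is a martingale with mean $\Prob[h_{t_0}]>0$. Since $\beta^i\notin F^i$,
\[
\log\frac1{1-f_t^i}\le\frac{f_t^i}{1-f_t^i}\le\ind_{\{k_t^i\ge n^i\}}\sum_{b\in F^i}\frac{x_t^i(b)}{x_t^i(\beta^i)} .
\]
On $G_T$, the hypothesis of Lemma~\ref{lem:odds} holds for each $i$ and each $b\in F^i$, with $n_0=n^i$ and $\beta=\beta^i$. So there is a constant $B'$, independent of $T$ and of the continuation, such that $Y_T\le e^{B'}\ind_{G_T}$. Taking expectations gives $\Prob[G_T]\ge e^{-B'}\Prob[h_{t_0}]$. The events $G_T$ are decreasing, so their intersection satisfies the same bound.
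\end{proof}

\end{document}
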